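# The Computational Price of Robustness to Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Parkes and Xu (2020) showed that classical bandit algorithms incur only $O(B)$ extra regret when arms inflate their own rewards under an unknown total budget $B$. We ask whether this guarantee extends to personalized recommendation, where each of the $K$ mean rewards is linear in $d$ user features. With unlimited computation it does: regret $B+\tilde O(K\sqrt{dT})$ is attainable over $T$ rounds. In polynomial time it does not, assuming that Learning With Errors (LWE) is hard. If an efficient algorithm has regret $R_0$ without manipulation, then a budget of about $R_0$ forces nearly linear regret. Two arms suffice, no reward is lowered, and the best arm for a user is never touched. When $B$ is known, the best efficient regret is essentially $\min\{KdB,\sqrt{KBT}\}$, which is attainable even under arbitrary corruption. Our second set of results determines how much robustness remains. We give a polynomial-time algorithm whose regret exceeds the amount spent by $O(T\ln^2K/\ln^2T)$. Under exponential hardness of LWE, this is optimal up to powers of $\ln\ln T$ when $K=d=\lceil\ln^3T\rceil$.

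## 1 Introduction

Sellers on a recommendation platform can buy better ratings with coupons, refunds and gifts. Feng, Parkes and Xu (2020) modeled this as a game between a *principal*, who runs a bandit algorithm, and $K$ *arms*, who spend a total budget $B$ on their own rewards. Treating reward gaps as constants, they bounded the regret of UCB, $\varepsilon$-Greedy and Thompson Sampling by $O(B+K\ln T)$. None of these algorithms needs to know $B$.

An unrestricted attacker is far stronger, since a logarithmic budget lets it force linear regret (Jun et al., 2018). Feng et al. traced the difference to one feature of their model: the rewards of the best arm are never lowered.

Their model treats all users alike. Platforms usually personalize, and a standard way to do so makes each mean reward linear in the user's features (Li et al., 2010). This leads to our question:

> *When the best arm depends on the user, is reward inflation still easier to withstand than arbitrary corruption?*

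For an example, take a restaurant that is excellent for a small group of diners and poor for the rest. It compensates the diners whom it does not suit, some more than others. If it chooses the amounts well, its ratings look unrelated to the diners' features, and their average is slightly below that of a competitor. The platform stops recommending it, so the spending stops, and the small group is never served. No rating was lowered, and the data still identify the group. We show that finding the group can be as hard as breaking lattice-based encryption.

### 1.1 Our Results and Implications

**Results.** In the table, $R_0$ is the principal's worst-case regret without manipulation, *net regret* is regret minus the amount spent, and $\epsilon>0$ is any constant. The theorems give the parameter ranges.

| | Unlimited computation (Proposition 3.1) | Polynomial time |
|---|---|---|
| Unknown $B$ | $B+\tilde O(K\sqrt{dT})$ | budget $T^\epsilon R_0$ forces regret $T^{1-\epsilon}$ (Corollary 3.3) |
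| Known $B$ | $B+\tilde O(K\sqrt{dT})$ | $\min\{KdB,\sqrt{KBT}\}$, tight up to $T^\epsilon$ (Theorem 3.6) |
| Net regret, $K=d=\lceil\ln^3T\rceil$ | $\tilde O(\sqrt T)$ | $T/(\ln T)^{2\pm o(1)}$ (Theorems 4.1 and 4.3) |

The first two lower bounds assume polynomial hardness of LWE, and the third assumes exponential hardness. The upper bounds are unconditional. The first two lower bounds also hold in *every* Nash equilibrium of a game between two pull-maximizing sellers, provided that the principal cannot see who owns each listing (Theorem 3.5).

**Implications.** The distinction between inflation and attack survives personalization statistically, but efficient principals can make little use of it. In the first two rows, algorithms designed for arbitrary corruption are already essentially optimal against inflation.

Feng et al. also point out that their bound saves a factor of $K$ over bounds for general corruption. With user features, an efficient principal can lose a factor of nearly $Kd$, even when it knows the budget.

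Their qualitative conclusion does survive. For a fixed number of arms, $B=o(T)$ still allows regret $o(T)$ in polynomial time. Under exponential LWE, the saving over linear regret is only a power of $\ln T$.

### 1.2 Additional Related Work

Dong et al. (2022) extend the model of Feng et al. to combinatorial bandits. Kleine Buening et al. (2024) study arms that misreport contexts. Garcelon et al. (2020) and Wang, Xu and Wang (2022) design attacks on linear bandits that lower rewards.

The closest lower bounds concern corruption of either sign in dimension $D$. Bogunovic et al. (2021) prove $\Omega(DB)$ for a known budget. He et al. (2022) match this bound, and show that an unknown budget comparable to the uncorrupted regret forces linear regret. Both proofs push down the best arm. Our counting argument follows theirs. The new point is that efficient principals face essentially the same barriers when the best arm is untouched, although Proposition 3.1 rules out any information-theoretic proof of this. Kosoy and Pathak (2026) prove NP-hardness for a different notion of robust bandits through the hardness of planning. Planning is trivial in our model.

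Our reduction borrows two devices from cryptographic lower bounds in learning: periodic labels (Song, Zadik and Bruna, 2021) and polynomial feature maps (Klivans and Sherstov, 2009; Diakonikolas et al., 2022; Tiegel, 2023). Huang and Juba (2026) prove related hardness for halfspaces with one-sided error. We additionally need the labels to dominate an exactly linear model, and to agree with it wherever the arm is optimal.

Our algorithm combines one-sided polynomial approximation (Kanade and Thaler, 2014), polynomial kernels (Shalev-Shwartz, Shamir and Sridharan, 2011) and defensive forecasting (Vovk, Takemura and Shafer, 2005). It randomizes its forecasts as in Foster and Hart (2021) and Zhang et al. (2025). Turning forecasts into decisions through two families of tests follows Gopalan et al. (2023).

## 2 The Model: Strategic Manipulations in Linear Contextual Bandits

There are $K\ge2$ arms with unknown parameters $\theta_i\in\mathbb R^d$, where $\|\theta_i\|\le1$. In round $t$, a user $x_t$ with $\|x_t\|\le1$ and a vector of *true rewards* $r_t\in[0,1]^K$ are drawn from a fixed distribution, independently of the past. They satisfy
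$$\mathbb E[r_t(i)\mid x_t]=\mu_i(x_t):=\langle\theta_i,x_t\rangle .$$
The principal sees $x_t$, pulls an arm $I_t$, and observes the *manipulated reward* $\tilde r_t=r_t(I_t)+\alpha_t\le1$, where $\alpha_t\ge0$.

A *manipulation strategy* chooses $\alpha_t$, possibly at random, from the past and $(x_t,r_t,I_t)$. Equivalently, before the principal tosses its round-$t$ coins, the strategy fixes $y_t\in[0,1]^K$ with $y_t\ge r_t$, and then $\tilde r_t=y_t(I_t)$. The strategy has *budget* $B$ if $\sum_t\alpha_t\le B$ always. It *spares the optimal arm* if $\alpha_t=0$ whenever $I_t\in\arg\max_i\mu_i(x_t)$.

Taking $d=1$ and $x_t=1$ gives the bounded-reward model of Feng et al., restricted to nonnegative manipulations. Sparing the optimal arm corresponds to their convention $B_{i^*}=0$.

The *regret* and the *net regret* are
$$R(T)=\sum_{t=1}^T\big(\max_i\mu_i(x_t)-\mu_{I_t}(x_t)\big),\qquad \tilde R(T)=R(T)-\sum_{t=1}^T\alpha_t .$$
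Thus $\mathbb E[\tilde R(T)]=\mathbb E\sum_t(\max_i\mu_i(x_t)-\tilde r_t)$ measures what users lose after counting their discounts. Under budget $B$ we have $R(T)\le B+\tilde R(T)$.

The principal knows $T$, $K$ and $d$. It is *efficient* if its running time is polynomial in these and in the bit length of its observations.

### 2.1 Solution Concepts

A *listing* is a pair $(i,x)$, which we view as the item that source $i$ offers to user $x$. Each listing belongs to a seller. A seller may inflate only its own listings, has its own budget, and maximizes the expected number of pulls of its listings. The sellers know the instance. The principal does not observe ownership, as when one merchant runs many storefronts. A *Nash equilibrium* is a profile in which no seller gains by changing its strategy. Only Theorem 3.5 uses these notions.

### 2.2 The Hardness Assumption

Fix a modulus $16\le q(n)\le\mathrm{poly}(n)$ and a symmetric distribution $\chi$ on the integers in $[-q/8,q/8]$. An *LWE sample* with secret $s\in\mathbb Z_q^n$ is a pair $(a,\langle a,s\rangle+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$. The task is to distinguish independent samples sharing a uniform secret from uniform elements of $\mathbb Z_q^{n+1}$.

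Call a sequence $n=n(T)\to\infty$ *secure* if every family of randomized circuits of size $\mathrm{poly}(T)$ has advantage at most $1/T$ on $T$ samples, for all large $T$. Circuits may draw uniform integers from ranges of polynomial size, which fair bits simulate with negligible error. We use two standard assumptions, each for some choice of $q$ and $\chi$.

- **Polynomial LWE.** Circuits of size $\mathrm{poly}(n)$ have negligible advantage. Then $\lceil T^\epsilon\rceil$ is secure for every $\epsilon>0$.
- **Exponential LWE.** For some $\delta>0$ and all large $n$, circuits of size $2^{\delta n}$ have advantage at most $2^{-\delta n}$. Then $\lceil\ln T\ln\ln T\rceil$ is secure.

The parameters of Regev's (2009) cryptosystem fit this format once a negligible tail of the error is removed. The best known attacks on such parameters take time $2^{\Theta(n)}$ (Herold, Kirshanova and May, 2018).

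Throughout, $N=(n+1)\lceil\log_2q\rceil=O(n\ln n)$ and $c_0=10^{-6}$.

## 3 Efficient Principals Are Not Robust to Strategic Manipulations

We first show that an unbounded principal is robust. We then prove the lower bound for efficient principals, and extend it to equilibria and to known budgets. Complete proofs are in Appendix B.

### 3.1 Regret Upper Bound for an Unbounded Principal

**Proposition 3.1.** *There is a principal such that, for every instance and every manipulation strategy,*
$$\mathbb E[\tilde R(T)]\le K\sqrt{2dT\ln(3T)}+2 .$$

This is a routine application of EXP4 to $(3T)^{Kd}$ policies. It shows that any obstacle to extending the guarantee of Feng et al. must be computational.

### 3.2 Regret Lower Bound for Efficient Principals

In the main theorem, $m$ counts user segments. The case $m=1$ suffices for unknown budgets.

**Theorem 3.2.** *Let $n(T)$ be secure. Let $K\ge2$, $d$, $m$ and $B$ be positive integers depending on $T$, all at most $T$, with $d\ge1+4mN^2$. Fix an efficient principal, which may know $B$ and the distribution of users. For all large $T$, at least one of the following holds.*

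*(a) On some instance with no manipulation,*
$$\mathbb E[R(T)]\ge c_0K\min\{mB,T\}/N^3.$$

*(b) On some instance, a strategy with budget $B$ that inflates a single arm and spares the optimal arm causes*
$$\mathbb E[R(T)]\ge c_0T/(mN^3).$$

**Corollary 3.3.** *Let $L=T^\epsilon$ with $0<\epsilon<1$ under polynomial LWE, or let $L=\ln^4T$ under exponential LWE. Let $K=2$ and $d=\lfloor L\rfloor$. Suppose an efficient principal has expected regret at most $R_0\in[1,T/L]$ on every unmanipulated instance. Then, for all large $T$, there are an instance and a strategy with budget $LR_0$, sparing the optimal arm, for which $\mathbb E[R(T)]\ge T/L$.*

*In particular, under polynomial LWE no efficient principal guarantees regret $\mathrm{poly}(d)\,(T^{1-\delta}+B)$ for all $B$ simultaneously, for any $\delta>0$.*

For $R_0\ge\sqrt T$ this trade-off is tight up to factors $\mathrm{poly}(d,\ln T)$. Indeed, the algorithm of He et al., tuned to a budget $\bar B$, has regret $\tilde O(d\sqrt T+d\bar B)$ whenever $B\le\bar B$.

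The construction rests on one observation. A parabola is linear in quadratic features, while the upper envelope of its integer translates is periodic. Inflation can therefore turn a learnable reward function into a pseudorandom one.

**Users.** A user is a uniform pair $(j,v)\in[m]\times\mathbb Z_q^{n+1}$, and $j$ is its *segment*. Let $\beta(v)\in\{0,1\}^N$ list the binary digits of $v$, and let $h=(\beta(v),1,\dots,1)\in\{0,1\}^{2N}$. The feature vector is
$$x=\Big(\frac12,\ \mathbf e_j\otimes\frac{h\otimes h}{4N}\Big),$$
padded with zeros to dimension $d$.

Write $v=(a,b')$ and fix a secret $s$. The quantity $(b'-\langle a,s\rangle)/q$ is a linear form in $\beta(v)$. Reducing its coefficients modulo 1 gives $\omega\in[0,1)^N$ such that
$$z(v):=\langle\omega,\beta(v)\rangle\in[0,N],\qquad z(v)\equiv\frac{b'-\langle a,s\rangle}{q}\pmod 1. \tag{1}$$
For $c\in\{0,\dots,N\}$, *slab $c$* is the set $\{v:|z(v)-c|\le1/8\}$.

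**Instances.** Let $\rho(z)=\min_{c\in\mathbb Z}(z-c)^2$. With $u$ uniform in $\mathbb Z_q$ and $e\sim\chi$, put
$$\kappa=\mathbb E[\rho(u/q)],\qquad\sigma^2=\mathbb E[(e/q)^2],\qquad\lambda=\frac1{16N^2},\qquad\Delta=\frac\lambda{50}.$$
All true rewards are Bernoulli. In the *null instance*, arm 1 has mean $\mu_1=\frac14-\frac\lambda{18}$ for every user, and all other arms have mean $\frac14-\lambda\kappa$.

A *planted instance* is specified by $s$, a segment $j_0$, a set of arms $A\subseteq\{2,\dots,K\}$, and centers $c_i\in\{0,\dots,N\}$ for $i\in A$. It differs from the null instance only for arms $i\in A$ and users in segment $j_0$, where
$$\mu_i(x)=\tfrac14-\lambda\big((z(v)-c_i)^2+\sigma^2\big).$$

**Camouflage.** Define
$$g(v)=\tfrac14-\lambda\,\mathbb E_{e\sim\chi}\big[\rho(z(v)-e/q)\big].$$
Suppose an arm $i\in A$ is pulled in segment $j_0$ and its true reward is 0. The *camouflage strategy* raises this reward to 1 with probability $(g(v)-\mu_i(x))/(1-\mu_i(x))$, and makes no other changes. A pull of such an arm in segment $j_0$ therefore displays a Bernoulli$(g(v))$ reward.

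**Lemma 3.4.**

1. *The null and planted instances satisfy the conditions of Section 2.*
2. *In segment $j_0$ we have $g\ge\mu_i$ for $i\in A$, with equality if $|z(v)-c_i|\le3/8$. Camouflage spares the optimal arm.*
3. *In the null instance, arm 1 beats every other arm by at least $\Delta$. In a planted instance, on slab $c_i$ of segment $j_0$, arm $i$ beats every arm outside $A$ by at least $\Delta$. The $N+1$ slabs have total probability at least $1/5$.*
4. *Fix $A$, $j_0$, an efficient principal, and a polynomial-size test of the users, pulls and displayed rewards. Compare the unmanipulated null instance with the camouflaged planted instance for uniform $s$, where the centers may depend on $s$. For large $T$, the two acceptance probabilities differ by at most $1/T$.*

*Proof sketch of Theorem 3.2.* If (a) fails, then in the null instance some arm is usually pulled at most $B$ times in some segment. Plant a parabola there. By part 4, the principal still neglects this arm, so the budget usually lasts for the whole run. The principal then loses $\Delta$ on most users in the slab. ∎

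### 3.3 The Lower Bound at Equilibrium

Camouflage hides an excellent item among mediocre ones. This is exactly what a rival of that item wants.

**Theorem 3.5.** *Theorem 3.2 remains true if (b) is replaced by the following statement. There are an instance and a division of its listings between two sellers, with budgets $B$ and $0$, such that every Nash equilibrium has $\mathbb E[R(T)]\ge c_0T/(mN^3)$.*

Hence the lower bounds of Corollary 3.3 and Theorem 3.6 persist under rational play. The proof uses hidden ownership. We make no claim about equilibria in which each arm is a single identified seller.

### 3.4 Generalization to Known Budgets

Knowing $B$ lets the principal outlast the camouflage, but it must do so for every arm in every segment.

**Theorem 3.6.** *Assume polynomial LWE and fix $\epsilon>0$. Let $d\ge T^\epsilon$, and let the principal know an integer budget $B$ with $\max\{\sqrt T,Kd\}\le B\le T/K$. For all large $T$, every efficient principal has worst-case expected regret at least*
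$$T^{-\epsilon}\min\{KdB,\sqrt{KBT}\}.$$
*Some efficient principal attains $\tilde O(\min\{KdB,\sqrt{KBT}\})$, even if manipulations may be negative and $\sum_t|\alpha_t|\le B$.*

For $K\sqrt{dT\ln T}\le B\le T/(Kd^2)$, an unbounded principal thus pays $O(B)$, while an efficient one pays essentially $KdB$.

## 4 The Robustness That Remains in Polynomial Time

Corollary 3.3 leaves room for a guarantee of the form $B+T/\mathrm{polylog}(T)$. We now give one, and determine the power of the logarithm for net regret. Complete proofs are in Appendix C.

### 4.1 Regret Upper Bound for a Forecasting Principal

**Theorem 4.1.** *There is an efficient principal such that, for all $K$ and $d$, every instance and every manipulation strategy,*
$$\mathbb E[\tilde R(T)]=O\Big(\frac{T\ln^2K}{\ln^2T}\Big).$$

The principal forecasts the manipulated rewards by a vector $f_t\in[0,1]^K$, and usually pulls the arm with the highest forecast. As with UCB, it suffices that the forecasts are rarely below the true means, and are accurate on average for the pulled arm. We enforce the first property with a nonnegative polynomial test, so that inflation can only help.

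**Lemma 4.2.** *Let $C_k$ be the Chebyshev polynomial of degree $k\ge1$, and let*
$$P(z)=\frac{C_k(1+2z)-1}{Kk^2z}.$$
*Then $P$ is a polynomial of degree $k-1$ with nonnegative coefficients, $P(3)\le14^k/(3K)$, and $P\ge0$ on $[-1,1]$. For all $z_1,\dots,z_K\in[-1,1]$,*
$$\max_iz_i\le\sum_iz_iP(z_i)+\varepsilon_k,\qquad\text{where }\ \varepsilon_k=\frac{2+2\ln^2(4K)}{k^2}.$$

*Proof sketch of Theorem 4.1.* Defensive forecasting makes the errors $y_t(i)-f_t(i)$ nearly uncorrelated with $P(\mu_i(x_t)-f_t(i))$, without knowledge of $\theta_i$. Since $y_t\ge r_t$ and $P\ge0$, Lemma 4.2 then bounds how far the forecasts fall below the true means. The statistical cost grows as $14^k$, so we can afford $k=\Theta(\ln T)$. ∎

### 4.2 Regret Lower Bound

**Theorem 4.3.** *Let $n(T)$ be secure, $2\le K\le T$ and $1+4N^2\le d\le T$. For every efficient principal and all large $T$, there are an instance and a strategy sparing the optimal arm such that*
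$$\mathbb E[\tilde R(T)]\ge\frac{c_0T\min\{K,N\}}{N^3}-1 .$$

Under exponential LWE we may take $N=O(\ln T\,(\ln\ln T)^2)$. For $K=d=\lceil\ln^3T\rceil$, the best net regret of an efficient principal therefore lies between
$$\Omega\Big(\frac{T}{\ln^2T\,(\ln\ln T)^4}\Big)\quad\text{and}\quad O\Big(\frac{T(\ln\ln T)^2}{\ln^2T}\Big).$$
On the same instances, Proposition 3.1 gives $\tilde O(\sqrt T)$ in quasi-polynomial time.

**Remark.** For exactly two arms, our bounds place the power of $\ln T$ between 2 and 3. We leave its value open.

# Appendix

## A Useful Facts

**Fact A.1** (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Let $\Pi$ be a finite set of policies, and let reward vectors $y_t\in[0,1]^K$ be chosen adaptively. For every $\pi\in\Pi$, EXP4 guarantees
$$\mathbb E\sum_t\big(y_t(\pi(x_t))-y_t(I_t)\big)\le\sqrt{2TK\ln|\Pi|}.$$

**Fact A.2** (He et al., 2022, Theorem 4.2). Consider a $D$-dimensional linear contextual bandit with features of norm at most 1, parameter norm at most $\mathrm{poly}(T)$, and bounded noise. Let corruptions be chosen after the action and reward, with known total magnitude at most $B$. The efficient algorithm CW-OFUL has regret $\tilde O(D\sqrt T+DB)$ with probability at least $1-1/T$.

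**Fact A.3** (Foster and Rakhlin, 2020, Section 2). Given predictions $\hat\mu_t\in[0,1]^K$ and a parameter $\eta>0$, the sampling rule of SquareCB guarantees
$$\mathbb E[R(T)]\le\frac{2KT}\eta+\frac\eta4\,\mathbb E\sum_t\big(\hat\mu_t(I_t)-\mu_{I_t}(x_t)\big)^2 .$$
For features in the unit ball of $\mathbb R^D$ and arbitrary outcomes in $[0,1]$, the Vovk–Azoury–Warmuth forecaster, clipped to $[0,1]$, has square-loss regret $O(\|\theta\|^2+D\ln T)$ against every $\theta$.

## B Omitted Proofs in Section 3

### B.1 Proof of Proposition 3.1

Take a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. Each $K$-tuple of net points defines a greedy policy. Run EXP4 on these policies.

The policy $\pi$ of the tuple nearest to $(\theta_1,\dots,\theta_K)$ satisfies $\mu_{\pi(x)}(x)\ge\max_i\mu_i(x)-2/T$ for all $x$. Since $y_t\ge r_t$,
$$\mathbb E\sum_ty_t(\pi(x_t))\ge\mathbb E\sum_t\max_i\mu_i(x_t)-2 .$$
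Now apply Fact A.1 with $\ln|\Pi|\le Kd\ln(3T)$. ∎

### B.2 Proof of Lemma 3.4

We have $\sigma^2\le1/64$ and $\kappa\le1/4$. A uniform variable on $q$ consecutive integers has variance $(q^2-1)/12$, so $\kappa\ge(q^2-1)/(12q^2)\ge1/13$.

*Part 1.* Since $\|h\otimes h\|\le2N$, we have $\|x\|\le1$. Constant means are represented by the first coordinate.

For $i\in A$, let $\nu=(\omega,-c_i/N,\dots,-c_i/N)\in[-1,1]^{2N}$, so that $\langle\nu,h\rangle=z(v)-c_i$. The last basis vector $\mathbf e_*$ of $\mathbb R^{2N}$ satisfies $\langle\mathbf e_*,h\rangle=1$. Hence
$$\theta_i=\Big(\tfrac12-2\lambda\kappa,\ \ 4N\lambda\,\mathbf e_{j_0}\otimes\big[(\kappa-\sigma^2)\,\mathbf e_*\otimes\mathbf e_*-\nu\otimes\nu\big]\Big)$$
gives the required mean in every segment. The bracket has norm at most $1+2N\le3N$, so $\|\theta_i\|^2\le\frac14+\frac9{16}<1$. All means lie in $[\frac18,\frac14]$, because $|z(v)-c_i|\le N$.

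*Part 2.* By the definition of $\rho$, and because $\mathbb E[e]=0$,
$$\mathbb E[\rho(z-e/q)]\le\mathbb E[(z-e/q-c_i)^2]=(z-c_i)^2+\sigma^2 .$$
This says $g\ge\mu_i$. If $|z-c_i|\le3/8$, then $|z-e/q-c_i|\le1/2$ always, so equality holds and camouflage does nothing. If $|z-c_i|>3/8$, then $(z-c_i)^2>1/18$, so arm $i$ is worse than arm 1.

*Part 3.* The null gap is at least $\lambda(\frac1{13}-\frac1{18})\ge\Delta$. On slab $c_i$, arm $i$ has mean at least $\frac14-\frac\lambda{32}$. It therefore beats arm 1, which is the best arm outside $A$, by at least $\lambda(\frac1{18}-\frac1{32})\ge\Delta$.

By (1), $z(v)\bmod1$ is uniform on the multiples of $1/q$. So the slabs have total probability $(2\lfloor q/8\rfloor+1)/q\ge\frac14-\frac3{4q}\ge\frac15$.

*Part 4.* Given samples $(a_t,b_t)_{t\le T}$, simulate the principal as follows. In round $t$, draw uniform $j_t\in[m]$ and $u_t\in\mathbb Z_q$, and present the user $(j_t,v_t)$ with $v_t=(a_t,b_t+u_t)$. If $I_t\in A$ and $j_t=j_0$, display a Bernoulli reward with mean $\frac14-\lambda\rho(u_t/q)$. Otherwise display a reward from the null instance. At the end, apply the test. This is a circuit of size $\mathrm{poly}(T)$, and it uses neither $s$ nor the centers.

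Suppose the samples are uniform. Then $v_t$ is uniform and independent of $u_t$. Given the past, the user and the pull, a reward displayed by the first rule has mean $\frac14-\lambda\kappa$. So the simulation has exactly the law of the unmanipulated null instance.

Suppose instead that $b_t=\langle a_t,s\rangle+e_t$. Because $u_t$ is uniform, $v_t$ is uniform and independent of $e_t$. By (1), $u_t/q\equiv z(v_t)-e_t/q\pmod1$. The function $\rho$ has period 1, so the same conditional mean is now $g(v_t)$. So the simulation has exactly the law of the camouflaged planted instance with secret $s$.

The claim follows because $n(T)$ is secure. ∎

### B.3 Proof of Theorem 3.2

Let $p=1/(10Nm)$ and $B'=\min\{B,pT/4\}$. Since $T\ge4mN^2$, we have $pT\ge0.4N\ge16$ for large $T$.

Let $R_{\rm null}$ be the expected regret on the unmanipulated null instance. If $R_{\rm null}\ge\Delta(K-1)mB'/8$, then
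$$R_{\rm null}\ge\frac{(K-1)\min\{mB,\,T/(40N)\}}{6400N^2}\ge\frac{c_0K\min\{mB,T\}}{N^3},$$
which is (a). Assume from now on that $R_{\rm null}<\Delta(K-1)mB'/8$.

*Choosing the instance.* In the null instance, every pull of an arm other than arm 1 costs at least $\Delta$. So there are an arm $i\ne1$ and a segment $j_0$ such that the number $X$ of pulls of $i$ in $j_0$ has expectation at most $B'/8$. By Markov's inequality, $\mathbb P(X>B')\le1/8$.

Apply Lemma 3.4(4) with $A=\{i\}$ and the test "$X>B'$". For large $T$, some secret $s$ gives $\mathbb P(X>B')\le1/4$ under camouflage. Fix this $s$, and let $c_i$ index its most probable slab. By Lemma 3.4(3), that slab has probability at least $1/(5(N+1))\ge1/(10N)$.

*Respecting the budget.* Let the strategy play camouflage until it has spent $B$, and then stop. Each intervention costs 1. So the stopped and unstopped runs can be coupled to agree until arm $i$ is pulled in segment $j_0$ for the $(B+1)$-st time. Since $B'\le B$, the stopped run also has $\mathbb P(X>B')\le1/4$. The strategy spares the optimal arm by Lemma 3.4(2).

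*Bounding the regret.* Call a user *special* if it lies in segment $j_0$ and in slab $c_i$. The number $H$ of special users is binomial with mean at least $pT$. Chebyshev's inequality gives $\mathbb P(H<pT/2)\le4/(pT)\le1/4$.

Let $W$ count the special users who are not given arm $i$. With probability at least $1/2$ we have $W\ge H-X\ge pT/4$. Hence
$$\mathbb E[W]\ge pT/8. \tag{2}$$
By Lemma 3.4(3), $R(T)\ge\Delta W$. Therefore $\mathbb E[R(T)]\ge T/(64000\,mN^3)$, which gives (b). ∎

### B.4 Proof of Corollary 3.3

Take $n=\lceil T^{\epsilon/4}\rceil$ in the first case and $n=\lceil\ln T\ln\ln T\rceil$ in the second. In both cases $N^3=o(L)$.

Apply Theorem 3.2 with $m=1$ and $B=\lfloor LR_0\rfloor$. Alternative (a) would give $R_0\ge c_0LR_0/N^3$, which is false for large $T$. So (b) holds, and $c_0T/N^3\ge T/L$ for large $T$.

For the last claim, suppose the guarantee is $d^C(T^{1-\delta}+B)$, where we may assume $\delta<1$. Choose $\epsilon<\delta/(2C+2)$ and $R_0=T^{1-\delta+C\epsilon}$. Under budget $T^\epsilon R_0$, the guarantee is at most $2T^{1-\delta+(2C+1)\epsilon}=o(T^{1-\epsilon})$. This contradicts the first claim. ∎

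### B.5 Proof of Theorem 3.5

Suppose (a) fails, and take the planted instance of Section B.3. Give the seller with budget 0 the listings $(i,x)$ for special users $x$. Give all other listings to the seller with budget $B$. Rewards have finite precision, so the game is finite and has an equilibrium.

The budgeted seller receives exactly $T-H+W$ pulls. The law of $H$ does not depend on its strategy, so it maximizes $\mathbb E[W]$.

By Lemma 3.4(2), camouflage never changes the reward of a special user. The stopped camouflage strategy is therefore available to this seller, and it achieves (2). So every best response satisfies (2). The inequality $R(T)\ge\Delta W$ finishes the proof. ∎

### B.6 Proof of Theorem 3.6

*Lower bound.* Take $n=\lceil T^{\epsilon/6}\rceil$, so that $N^5=o(T^\epsilon)$. Set
$$m=\Big\lfloor\min\Big\{\frac{d-1}{4N^2},\sqrt{\frac T{KB}}\Big\}\Big\rfloor .$$
For large $T$ we have $m\ge1$, and hence $m\ge\min\{d,\sqrt{T/(KB)}\}/(16N^2)$. Also $KmB\le T/m$, which implies $mB\le T$. So either alternative of Theorem 3.2 gives regret at least
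$$\frac{c_0KmB}{N^3}\ge\frac{c_0}{16N^5}\min\{KdB,\sqrt{KBT}\}.$$

*Upper bound.* Use the features $\mathbf e_i\otimes x_t\in\mathbb R^{Kd}$, for which the parameter has norm at most $\sqrt K$. Since $B\ge\sqrt T$, Fact A.2 gives regret $\tilde O(KdB)$.

For the other bound, run SquareCB with the forecaster of Fact A.3 trained on the manipulated rewards. Write $\hat\mu=\hat\mu_t(I_t)$ and $\mu=\mu_{I_t}(x_t)$. Then
$$(\hat\mu-\mu)^2=(\hat\mu-\tilde r_t)^2-(\mu-\tilde r_t)^2+2(\hat\mu-\mu)(r_t(I_t)-\mu)+2(\hat\mu-\mu)\alpha_t .$$
The third term has mean zero, and the fourth is at most $2|\alpha_t|$. Summing over $t$ gives
$$\mathbb E\sum_t(\hat\mu-\mu)^2\le O(Kd\ln T)+2B=\tilde O(B).$$
With $\eta=\sqrt{KT/B}$, Fact A.3 gives regret $\tilde O(\sqrt{KBT})$. The principal runs whichever algorithm has the smaller bound. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.2

The polynomial $C_k(1+2z)$ has a positive leading coefficient, and all its roots lie in $(-1,0)$. So its coefficients are nonnegative. Its constant term is $C_k(1)=1$. Hence $P$ is a polynomial with nonnegative coefficients, and $P(3)\le C_k(7)/(3K)\le14^k/(3K)$.

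For $z\in[-1,0)$ we have $|C_k(1+2z)|\le1$. It follows that on all of $[-1,1]$,
$$P(z)\ge0\qquad\text{and}\qquad zP(z)\ge-\frac2{Kk^2}. \tag{3}$$

For $z\in(0,1]$, write $z=\sinh^2\phi$ with $\phi>0$. Then $z\le\phi^2\cosh^2\phi\le2\phi^2$, and $C_k(1+2z)-1=2\sinh^2(k\phi)$. For $\tau\ge0$ we have $\sinh\tau=2\sinh\frac\tau2\cosh\frac\tau2\ge\frac\tau2e^{\tau/2}$. Therefore
$$zP(z)=\frac{2\sinh^2(k\phi)}{Kk^2}\ge\frac{2\phi^2e^{k\phi}}{4K}\ge z\cdot\frac{e^{k\sqrt{z/2}}}{4K}.$$
So $zP(z)\ge z$ whenever $z\ge z_*:=2\ln^2(4K)/k^2$.

If $\max_iz_i\ge z_*$, apply this to the largest $z_i$ and apply (3) to the others. If $\max_iz_i<z_*$, apply (3) to all of them. In both cases $\max_iz_i\le\sum_iz_iP(z_i)+z_*+2/k^2$. ∎

### C.2 Proof of Theorem 4.1

Net regret is at most $T$, so we may assume $K\le T^{1/8}$. Set $k=\lceil(\ln T)/20\rceil$ and $\gamma=1/\lceil T^{1/4}\rceil$.

For $f\in[0,1]^K$, let $a(f)$ be the first index maximizing $f(i)$. Put $\xi_i=\frac12(x,f(i))\in\mathbb R^{d+1}$, and define
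$$\Psi_i(x,f)=\Big(\mathbf e_i\otimes(\xi_i^{\otimes j})_{j=0}^{k-1},\ \ \mathbb I\{a(f)=i\}\Big).$$
For fixed $(x,f)$, these $K$ vectors are pairwise orthogonal. Since $\|\xi_i\|^2\le1/2$, each has squared norm at most 3.

**The algorithm.** Start from $Z_0=0$. In round $t$, define $S_t:[0,1]^K\to\mathbb R^K$ by $S_t(f)_i=\langle Z_{t-1},\Psi_i(x_t,f)\rangle$, and do the following.

1. Compute forecasts $f^1,\dots,f^M$ such that
$$\frac1M\sum_{l=1}^M\langle S_t(f^l),y-f^l\rangle\le1\qquad\text{for all }y\in[0,1]^K. \tag{4}$$
2. Draw $f_t$ uniformly from this list, and let $a_t=a(f_t)$.
3. Pull arm $i$ with probability $\pi_t(i)=\gamma/K+(1-\gamma)\mathbb I\{i=a_t\}$.
4. Set $\hat y_t(i)=\tilde r_t\,\mathbb I\{I_t=i\}/\pi_t(i)$ and $Z_t=Z_{t-1}+V_t$, where
$$V_t=\sum_i\big(\hat y_t(i)-f_t(i)\big)\Psi_i(x_t,f_t).$$

**Step 1 takes polynomial time.** We always have $\|\hat y_t-f_t\|\le2K/\gamma$. By orthogonality, $\|V_t\|\le2\sqrt3K/\gamma$, and so $\|S_t(f)\|\le\sqrt3\,\|Z_{t-1}\|\le G:=6KT/\gamma$.

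Let $\eta=1/G^2$, $M=4KG^2$ and $f^1=0$. Obtain $f^{l+1}$ by clipping $f^l+\eta S_t(f^l)$ to $[0,1]^K$ and rounding each coordinate down to a multiple of $1/M$. For every $y\in[0,1]^K$,
$$\|f^{l+1}-y\|^2\le\|f^l-y\|^2-2\eta\langle S_t(f^l),y-f^l\rangle+\eta^2G^2+\frac{3K}M .$$
Summing over $l$ bounds the left side of (4) by $4K/(2\eta M)+\eta G^2/2=1$.

The vectors $Z_t$ need not be stored. Each $S_t(f)_i$ is a weighted sum of at most $TK$ inner products between vectors $\Psi$, and these are computed from $\langle\xi^{\otimes j},\xi'^{\otimes j}\rangle=\langle\xi,\xi'\rangle^j$. The rounding keeps all bit lengths polynomial.

**The accumulated error is small.** Condition on the past and on $(x_t,r_t,y_t)$. Then $f_t$ is uniform on the list, and given $f_t$, the estimate $\hat y_t$ has mean $y_t$. So (4) gives $\mathbb E\langle Z_{t-1},V_t\rangle\le1$. Also
$$\mathbb E\|V_t\|^2\le3\sum_i\mathbb E\big[\hat y_t(i)^2+f_t(i)^2\big]\le\frac{6K^2}\gamma .$$
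Hence $\mathbb E\|Z_T\|^2\le T(2+6K^2/\gamma)$, and
$$\mathbb E\|Z_T\|\le3K\sqrt{T/\gamma}. \tag{5}$$

**Small error implies small net regret.** Write $P(z)=\sum_jP_jz^j$, and define
$$w_i=\big(P_j\,(2\theta_i,-2)^{\otimes j}\big)_{j=0}^{k-1},\qquad w=\Big(\sum_i\mathbf e_i\otimes w_i,\ -1\Big).$$
Since $\|(2\theta_i,-2)\|\le3$, Lemma 4.2 gives $\|w_i\|\le P(3)$, and so $\|w\|\le14^k$.

Let $z_{t,i}=\mu_i(x_t)-f_t(i)\in[-1,1]$. By construction,
$$\mathbb E\langle w,V_t\rangle=\mathbb E\Big[\sum_i\big(y_t(i)-f_t(i)\big)P(z_{t,i})+f_t(a_t)-y_t(a_t)\Big].$$
We have $y_t\ge r_t$ and $P(z_{t,i})\ge0$. Moreover, $r_t(i)$ has mean $\mu_i(x_t)$ given $(x_t,f_t)$. So the sum over $i$ has expectation at least $\mathbb E\sum_iz_{t,i}P(z_{t,i})$.

Now apply Lemma 4.2, and then use $f_t(a_t)=\max_if_t(i)$:
$$\mathbb E\langle w,V_t\rangle\ge\mathbb E\big[\max_iz_{t,i}+f_t(a_t)-y_t(a_t)\big]-\varepsilon_k\ge\mathbb E\big[\max_i\mu_i(x_t)-y_t(a_t)\big]-\varepsilon_k .$$
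Finally, $\mathbb E[\tilde r_t]\ge\mathbb E[y_t(a_t)]-\gamma$. Summing over $t$ and using (5),
$$\mathbb E[\tilde R(T)]\le(\varepsilon_k+\gamma)T+3K\cdot14^k\sqrt{T/\gamma}.$$
Here $14^k=O(T^{0.14})$, $K\le T^{1/8}$ and $\sqrt{T/\gamma}=O(T^{5/8})$. The right side is therefore $\varepsilon_kT+O(T^{0.9})=O(T\ln^2K/\ln^2T)$. ∎

### C.3 Proof of Theorem 4.3

Take $m=1$, $\ell=\min\{K-1,N+1\}$ and $A=\{2,\dots,\ell+1\}$. For each secret $s$, assign the $\ell$ most probable slabs to the arms in $A$, and let these arms play camouflage throughout. The slabs are disjoint, so Lemma 3.4(3) gives, for every $s$,
$$\mathbb E\big[\max_i\mu_i(x_t)\big]\ge\mu_1+\frac{\ell\Delta}{5(N+1)} .$$

Consider the test that outputs the displayed reward of a uniformly random round. In the null instance it accepts with probability at most $\mu_1$. By Lemma 3.4(4), some secret $s$ therefore has $\mathbb E\sum_t\tilde r_t\le T\mu_1+1$. For this secret,
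$$\mathbb E[\tilde R(T)]\ge\frac{\ell\Delta T}{5(N+1)}-1\ge\frac{c_0T\min\{K,N\}}{N^3}-1 .$$
The strategy spares the optimal arm by Lemma 3.4(2). ∎
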